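# A Short Proof of the Equivalence of Graphical Lasso and Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the question of when graphical lasso selects the same graph as thresholding the sample correlation matrix. Sojoudi (2016) proved that it does whenever the solution and its inverse satisfy a sign condition and a magnitude condition. We prove this theorem with a single perturbation, which moves a small amount of weight from one entry of the solution to another. The move cannot increase the penalty, so neither the optimality system of graphical lasso nor the regularization coefficient enters the computation. The same move gives the other equivalence and similarity theorems of that work. An exact example shows that the sign condition cannot be dropped.

**Keywords:** Graphical Lasso, Thresholding, Graphical Models, Exchange Arguments

## 1. Introduction

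Sparse graphical models are a standard way to describe the dependence among many variables. For a Gaussian vector, the missing edges of the model are the zeros of the inverse correlation matrix, and in practice they must be estimated from a sample correlation matrix. Let $\Sigma$ be any $n\times n$ positive semidefinite matrix, possibly singular, and define

$$L(X)=-\log\det(X)+\operatorname{trace}(\Sigma X). \tag{1}$$

Given $\lambda\ge 0$, consider the problem

$$\underset{X\succ 0}{\text{minimize}}\quad L(X)+\lambda\|X\|_1, \tag{2}$$

where $\|X\|_1=\sum_{i,j}|X_{ij}|$. Admitting singular positive semidefinite matrices $X$ would change nothing, since $L=+\infty$ there. We compare two estimates of the graph:

- *Graphical Lasso:* Take the positions of the nonzero off-diagonal entries of a solution $S$ of (2) (Yuan and Lin, 2007; Banerjee et al., 2008; Friedman et al., 2008). Let $k$ be the number of edges obtained.
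- *Thresholding:* Take the positions of the $k$ entries above the diagonal of $\Sigma$ that are largest in magnitude.

Mazumder and Hastie (2012) and Witten et al. (2011) showed that thresholding at the level $\lambda$ recovers the connected components of the first graph. Vu (2018) studied this phenomenon for a wider class of estimators through group invariance. The main theorem of Sojoudi (2016, Theorem 6) gives a condition on $S$ alone under which the two graphs are equal. Fattahi and Sojoudi (2019) and Zhang et al. (2018) later gave different sufficient conditions, stated in terms of $\Sigma$ and $\lambda$. The only proof of Sojoudi's theorem known to us is the original one. It derives the entrywise Karush–Kuhn–Tucker (KKT) conditions of (2), and then sorts the entries of $\Sigma$ and reaches a contradiction.

This paper replaces both stages by one derivative of the smooth function $L$. The device itself is classical. Transferring weight between two coordinates underlies Gibbs' lemma (Danskin, 1967) and two-coordinate descent (Beck, 2014). Related ordering arguments are used for projections onto the $\ell_1$ ball and other symmetric sets (Duchi et al., 2008; Beck and Hallak, 2016). The closest idea is in Sojoudi (2016, Theorem 5), where whole entries of $S$ are permuted to obtain a different criterion. Our contribution is to observe that an infinitesimal transfer, with suitable signs, proves the main theorem directly.

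Section 2 contains the proof and its consequences, Section 3 gives an example, and Section 4 concludes.

### 1.1 Notations and Definitions

*Notations:* Throughout, $S$ is a solution of (2) and $W=S^{-1}$. A *pair* is a set $a=\{i,j\}$ of two distinct indices, and $M_a=M_{ij}$ for a symmetric matrix $M$. The matrix $U^a$ has ones at $(i,j)$ and $(j,i)$ and zeros elsewhere, so $\operatorname{trace}(MU^a)=2M_a$. We set $\operatorname{sign}(0)=0$.

**Definition 1** *The support graph $\mathcal G(M)$ is the set of pairs $a$ with $M_a\neq0$. The $k$ pairs in $\mathcal G(S)$ are called edges, and all other pairs are called non-edges.*

**Definition 2** *The matrix $\Sigma_k$ agrees with $\Sigma$ on the diagonal and on the $k$ pairs with the largest values of $|\Sigma_a|$, and is zero elsewhere.*

## 2. Main Results

We keep the standing assumption of Sojoudi (2016): the nonzero numbers $|\Sigma_a|$ are distinct, and there are at least $k$ of them. Its only role is to make the $k$ pairs in Definition 2 unique and their entries nonzero.

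### 2.1 Exchange Inequality

The only fact needed about $L$ is that its gradient at $S$ is $\Sigma-W$.

**Lemma 3** *If $a$ is an edge with $S_aW_a\le0$ and $b$ is any other pair, then*

$$|\Sigma_a|-|\Sigma_b|\ \ge\ |W_a|-|W_b|. \tag{3}$$

**Proof** Move weight from $a$ to $b$ by setting

$$S(\varepsilon)=S-\varepsilon\operatorname{sign}(S_a)\,U^a-\varepsilon\operatorname{sign}(\Sigma_b)\,U^b. \tag{4}$$

For small $\varepsilon>0$, this matrix is positive definite, its entry at $a$ has shrunk in magnitude by $\varepsilon$, and its entry at $b$ has grown in magnitude by at most $\varepsilon$. The penalty has not increased, so the optimality of $S$ gives $L(S(\varepsilon))\ge L(S)$. Therefore,

$$
\begin{aligned}
0\le\frac12\,\frac{d}{d\varepsilon}L(S(\varepsilon))\Big|_{\varepsilon=0}
&=\operatorname{sign}(S_a)(W_a-\Sigma_a)+\operatorname{sign}(\Sigma_b)(W_b-\Sigma_b)\\
&\le-|W_a|+|\Sigma_a|+|W_b|-|\Sigma_b|,
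\end{aligned}
$$

where the last line uses $\operatorname{sign}(S_a)W_a=-|W_a|$. ■

### 2.2 Main Condition for Equivalence

**Theorem 4** (Sojoudi, 2016, Theorem 6) *Suppose that every edge $a$ satisfies*

$$S_aW_a\le0, \tag{5a}$$

$$|W_a|\ge|W_b|\quad\text{for all } b\in\mathcal G(W)\setminus\mathcal G(S). \tag{5b}$$

*Then $\mathcal G(S)=\mathcal G(\Sigma_k)$.*

**Proof** The inequality in (5b) is trivial when $W_b=0$, so it holds for all non-edges $b$. By (3), $|\Sigma_a|\ge|\Sigma_b|$ for every edge $a$ and every non-edge $b$. Thus the $k$ edges are the $k$ pairs kept by thresholding. ■

This completes the proof of the main theorem. It is simpler than the original in three respects:

- *No optimality system is derived or quoted.* The original proof first establishes four relations among $W$, $\Sigma$ and $\lambda$, distinguishing diagonal, nonzero and zero entries. The proof of Lemma 3 has no cases.
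- *The penalty is never differentiated.* The triangle inequality disposes of it, and $\lambda$ appears in no step of the computation.
- *The comparison is direct.* There is no need to enumerate the sorted entries and extract two misplaced indices for a contradiction.

A reader who takes the KKT conditions as given can also reach (3). They imply $|\Sigma_a|=|W_a|+\lambda$ and $|\Sigma_b|\le|W_b|+\lambda$, from which $\lambda$ can be eliminated. That route leaves the nonsmooth analysis inside the quoted result. The move (4) combines the variations at $a$ and $b$ before differentiating, which makes that analysis unnecessary.

Note that the proof uses only local optimality and the fact that (4) does not increase the penalty. Hence Lemma 3 and Theorem 4 hold unchanged if the diagonal is not penalized. They also hold at every local minimizer when the penalty is replaced by an arbitrary nondecreasing real function of $\|X\|_1$, or by a constraint $\|X\|_1\le r$.

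### 2.3 Further Conditions for Similarity and Equivalence

In this part, we obtain the other criteria of Sojoudi (2016) from the same move. The first two count common edges. Both use the following consequence of Definition 2: if $K$ is a set of $k$ pairs, then

$$a\in K\ \text{ and }\ |\Sigma_a|\ge|\Sigma_b|\ \text{ for all } b\notin K\quad\Longrightarrow\quad a\in\mathcal G(\Sigma_k). \tag{6}$$

Indeed, at most $k-1$ pairs have magnitude greater than $|\Sigma_a|$, whereas a pair discarded by thresholding is strictly exceeded by all $k$ retained pairs.

**Theorem 5** (Sojoudi, 2016, Theorem 9) *Let $\mathbb I_k$ be a set of $k$ pairs with the largest values of $|W_a|$, with ties broken arbitrarily. If $h$ of these pairs satisfy $S_aW_a<0$, then $\mathcal G(S)$ and $\mathcal G(\Sigma_k)$ share at least $h$ edges.*

**Proof** Each such pair $a$ is an edge, and $|W_a|\ge|W_b|$ for all $b\notin\mathbb I_k$. Apply (3), and then (6) with $K=\mathbb I_k$. ■

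Next, let $D$ be the diagonal part of $S$, and let $E=D^{-1}-D^{-1}(S-D)D^{-1}$ be the first-order approximation of $W$. For $a=\{i,j\}$, we have $E_a=-S_a/(S_{ii}S_{jj})$. So $E$ vanishes on non-edges and has the sign opposite to $S$ on edges. In particular, (5a) and (5b) always hold with $E$ in place of $W$, as observed in Sojoudi (2016, Theorem 7).

**Theorem 6** (Sojoudi, 2016, Theorem 11) *Let $\delta$ be the maximum of $|W_b-E_b|$ over all pairs $b$. If $t$ pairs satisfy $|E_a|>2\delta$, then $\mathcal G(S)$ and $\mathcal G(\Sigma_k)$ share at least $t$ edges.*

**Proof** Each such pair $a$ is an edge, and $W_a$ has the sign of $E_a$, so $S_aW_a<0$. Moreover, $|W_a|>\delta\ge|W_b|$ for every non-edge $b$. Apply (3), and then (6) with $K=\mathcal G(S)$. ■

The last criterion comes from continuing the move (4) until the entry at $a$ vanishes.

**Theorem 7** (Sojoudi, 2016, Theorem 5) *Let $\mathcal C$ be the set of symmetric matrices obtained from $S$ by permuting its off-diagonal entries and changing some of their signs. If $\operatorname{trace}(\Sigma X)+\lambda\|X\|_1$ and $L(X)+\lambda\|X\|_1$ have a common minimizer over $\mathcal C$, with the latter restricted to $X\succ0$, then $\mathcal G(S)=\mathcal G(\Sigma_k)$.*

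**Proof** The objective of (2) is strictly convex, so the common minimizer is $S$. Let $a$ be an edge, let $b$ be a non-edge with $\Sigma_b\ne0$, and take $\varepsilon=|S_a|$ in (4). Then $S(\varepsilon)\in\mathcal C$ and $\|S(\varepsilon)\|_1=\|S\|_1$, so

$$0\le\operatorname{trace}\big(\Sigma(S(\varepsilon)-S)\big)\le2\varepsilon\big(|\Sigma_a|-|\Sigma_b|\big).$$

Hence $|\Sigma_a|\ge|\Sigma_b|$, which also holds when $\Sigma_b=0$. The edges are therefore the $k$ pairs kept by thresholding. ■

## 3. Numerical Example

Theorem 4 imposes (5a) on every edge, as does "Condition 1" in Sojoudi (2016, Section 2.3). The displayed statement there quantifies both inequalities jointly over $a$ and $b$, so it could be read as requiring nothing when $\mathcal G(W)\setminus\mathcal G(S)$ is empty. The two readings agree in all other cases. The following example shows that the sign condition is needed in this case too, so our formulation loses nothing.

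**Example 1:** Let $\lambda=0.1$ and

$$
\Sigma=\begin{bmatrix}1&0.6&0.5&0.05\\0.6&1&0&0\\0.5&0&1&0\\0.05&0&0&1\end{bmatrix},
\qquad
W=\begin{bmatrix}1.1&0.5&0.4&0\\0.5&1.1&0.1&0\\0.4&0.1&1.1&0\\0&0&0&1.1\end{bmatrix}.
$$

Both matrices are positive definite, the first because $0.6^2+0.5^2+0.05^2<1$ and the second by diagonal dominance. The inverse of $W$ is the block diagonal matrix

$$
S=\frac{10}{909}\begin{bmatrix}120&-51&-39\\-51&105&9\\-39&9&96\end{bmatrix}\oplus\begin{bmatrix}\dfrac{10}{11}\end{bmatrix}.
$$

Every entry of $W-\Sigma$ has magnitude at most $\lambda$, and it equals $\lambda\operatorname{sign}(S_{ij})$ wherever $S_{ij}\ne0$. Consequently,

$$L(X)+\lambda\|X\|_1\ge-\log\det(X)+\operatorname{trace}(WX)$$

for all $X\succ0$, with equality at $X=S$. The right side is minimized at $W^{-1}=S$, so $S$ solves (2).

Here $k=3$, the standing assumption holds, and $\mathcal G(S)=\mathcal G(W)$ is the triangle on $\{1,2,3\}$. Thus (5b) is vacuous. However, thresholding selects $\{1,4\}$ in place of $\{2,3\}$, which is the one edge that violates (5a).

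## 4. Conclusions

Sojoudi's equivalence theorem follows from one observation: moving weight from an edge to another entry cannot raise the penalty, so at an optimum it cannot lower the loss. Differentiating the loss along this move compares the two sample correlations directly. This proves the theorem under its original hypotheses, and the same move yields the accompanying similarity bounds and the permutation criterion.

## References

O. Banerjee, L. El Ghaoui, and A. d'Aspremont. Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *Journal of Machine Learning Research*, 9:485–516, 2008.

A. Beck. The 2-coordinate descent method for solving double-sided simplex constrained minimization problems. *Journal of Optimization Theory and Applications*, 162:892–919, 2014.

A. Beck and N. Hallak. On the minimization over sparse symmetric sets: Projections, optimality conditions, and algorithms. *Mathematics of Operations Research*, 41(1):196–223, 2016.

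J. M. Danskin. *The Theory of Max-Min and its Application to Weapons Allocation Problems*. Springer, 1967.

J. Duchi, S. Shalev-Shwartz, Y. Singer, and T. Chandra. Efficient projections onto the $\ell_1$-ball for learning in high dimensions. In *International Conference on Machine Learning*, 2008.

S. Fattahi and S. Sojoudi. Graphical lasso and thresholding: Equivalence and closed-form solutions. *Journal of Machine Learning Research*, 20(10):1–44, 2019.

J. Friedman, T. Hastie, and R. Tibshirani. Sparse inverse covariance estimation with the graphical lasso. *Biostatistics*, 9(3):432–441, 2008.

R. Mazumder and T. Hastie. Exact covariance thresholding into connected components for large-scale graphical lasso. *Journal of Machine Learning Research*, 13:781–794, 2012.

S. Sojoudi. Equivalence of graphical lasso and thresholding for sparse graphs. *Journal of Machine Learning Research*, 17(115):1–21, 2016.

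V. Q. Vu. Group invariance and computational sufficiency. arXiv:1807.05985, 2018.

D. M. Witten, J. H. Friedman, and N. Simon. New insights and faster computations for the graphical lasso. *Journal of Computational and Graphical Statistics*, 20(4):892–900, 2011.

M. Yuan and Y. Lin. Model selection and estimation in the Gaussian graphical model. *Biometrika*, 94(1):19–35, 2007.

R. Y. Zhang, S. Fattahi, and S. Sojoudi. Large-scale sparse inverse covariance estimation via thresholding and max-det matrix completion. In *International Conference on Machine Learning*, 2018.
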